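# Few Adversarial Value Functions Suffice for Near-Optimal Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many value functions are needed to judge, and to build, a representation with $d$ features in an environment with $n$ states. Bellemare et al. (2019) showed that the worst approximation error over all policies is attained on at most $2^n$ *adversarial value functions* (AVFs). We remove the dependence on $n$ at the smallest possible cost. A fixed set of $2^{O_\varepsilon(d)}$ AVFs measures the error of every representation to within a factor $2+\varepsilon$, whereas any factor below 2 can require $2^{\Omega(n)}$ value functions. We also show that $d$ linear combinations of $m$ AVFs come within a factor $\big(\frac{m+1}{m+1-d}\big)^2$ of the optimal error, and that this constant is exact for all $m\ge d$. This proves a conjecture of Woodruff and Yasuda (2024) on subspace approximation. Finally, we obtain a worst-case guarantee for the usual auxiliary-task loss on $2d+1$ AVFs.

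## 1 Introduction

An agent changes its policy as it learns, and its representation of state has to serve each policy in turn. A natural way to assess a representation is therefore by the largest error it makes in approximating the value function of any policy. Bellemare et al. (2019) proposed this criterion. Their main theorem says that the largest error occurs at a vertex of the convex hull of the value functions. They called these vertices adversarial value functions and bounded their number by $2^n$.

This reduction is finite, but it grows exponentially with the state space, and representations matter most when the state space is large. It also leaves open what a small set of AVFs can guarantee. We give reductions whose size depends only on the number of features and the desired accuracy.

We first ask how many AVFs are needed to measure the error of all representations at once. The answer changes abruptly at a factor of 2. Above this factor the number is independent of the environment, and below it the number can be exponential in $n$. We then ask how many AVFs are needed to build one near-optimal representation. Here $O(d/\varepsilon)$ suffice for a factor $1+\varepsilon$, and we determine the trade-off exactly. The closest earlier result (Neumayer and Ullrich, 2026) obtains the same constant by using all $m$ selected vectors as features, while we keep the number of features at $d$.

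These results lead to a guarantee for auxiliary tasks, and settle the size of spanning coresets for subspace approximation. We finish with two families of environments showing that our approximation factors cannot be improved.

## 2 Setting

Throughout, $\langle\mathcal X,\mathcal A,r,P,\gamma\rangle$ is a finite Markov decision process (MDP) with $n$ states, rewards $r\in\mathbb R^n$ and discount $\gamma\in(0,1)$. A stationary policy $\pi$ has transition matrix $P^\pi$ and value function $V^\pi=(I-\gamma P^\pi)^{-1}r$. Let $\mathcal V\subset\mathbb R^n$ be the set of all value functions. Its convex hull is a polytope whose vertices are value functions of deterministic policies (Dadashi et al., 2019). These vertices are the AVFs, and $K$ denotes the set of them.

A *representation* is a map $\phi:\mathcal X\to\mathbb R^d$, with $d\ge1$. Its features span a subspace $H_\phi\subseteq\mathbb R^n$ of dimension at most $d$. Let $Q_\phi$ be the orthogonal projection onto $H_\phi^\perp$. With $\|\cdot\|$ the Euclidean norm, define

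$$\ell(\phi;V)=\|Q_\phi V\|^2,\qquad L_S(\phi)=\max_{V\in S}\ell(\phi;V),\qquad L(\phi)=L_{\mathcal V}(\phi).$$

The *representation learning problem* (RLP) is to minimize $L$. The minimum $L^*$ is attained, since the orthogonal projections of rank at most $d$ form a compact set. In this notation, Theorem 1 and Corollary 2 of Bellemare et al. (2019) state that

$$L(\phi)=L_K(\phi)\ \text{ for all }\phi,\qquad |K|\le 2^n. \tag{1}$$

## 3 Representation Learning with Few Value Functions

Our first result replaces $K$ in (1) by a subset whose size does not depend on the states, actions, rewards or discount. Proofs are in the appendix.

**Theorem 1.** *There is an absolute constant $c$ with the following property. For every MDP, every $d$ and every $\varepsilon\in(0,1]$, there is a set $S$ of at most $(2/\varepsilon)^{cd/\varepsilon^2}$ AVFs such that*

$$L_S(\phi)\le L(\phi)\le(2+\varepsilon)\,L_S(\phi)\qquad\text{for all }\phi.$$

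The proof arranges the AVFs in a tree and keeps one from each node. Along the branch containing any given $V$, each kept AVF shares a common part with $V$ and then leaves in a new orthogonal direction. A representation with $d$ features can capture few of these directions. At some node, therefore, the errors on the two parts of the kept AVF nearly add in squares. For $V$ they add at worst linearly, and the difference is a factor of 2.

Section 4.1 shows that both the constant 2 and the exponential dependence on $d$ are necessary.

### 3.1 The Structure of Near-Optimal Representations

To solve the RLP we need only one good representation, and this takes far fewer AVFs. The key is a statement about regression: ordinary least squares on a few well-chosen examples is accurate on *every* example.

**Lemma 1.** *Let $(a_j,b_j)$ be finitely many pairs in $\mathbb R^k\times\mathbb R^n$ such that the $a_j$ span $\mathbb R^k$ and $\|b_j\|\le1$. For each $m\ge k\ge1$ there is a list $J$ of $m$ indices, with repetitions allowed, such that $A_J=\sum_{i\in J}a_ia_i^\top$ is invertible and $X_J=\big(\sum_{i\in J}b_ia_i^\top\big)A_J^{-1}$ satisfies*

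$$\|b_j-X_Ja_j\|\le\frac{m+1}{m+1-k}\qquad\text{for all }j.$$

We use the lemma to refit the features of a given representation on $m$ value functions, keeping the weight vector of each value function fixed. For $m\ge d$, write

$$\kappa=\frac{m+1}{m+1-d}.$$

**Theorem 2.** *Let $Z\subset\mathbb R^n$ be finite and nonempty, and let $m\ge d$. For every representation $\phi$ there are a set $S\subseteq Z$ with $|S|\le m$ and a representation $\psi$ with $H_\psi\subseteq\operatorname{span}S$ such that*

$$\ell(\psi;V)\le\kappa^2\,\ell(\phi;V)\qquad\text{for all }V\in Z.$$

*In particular, every MDP has $d$ features, all in the span of at most $m$ AVFs, with error $L(\psi)\le\kappa^2L^*$.*

For example, $2d-1$ AVFs give a factor of 4, and $O(d/\varepsilon)$ give a factor $1+\varepsilon$. Section 4.2 shows that $\kappa^2$ is the best constant for every pair $(m,d)$.

Restricting the features to this span also lets us pass the barrier of 2 when optimizing. The RLP then reduces, to any accuracy, to a problem on a number of AVFs that is independent of $n$.

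**Corollary 1.** *For every MDP and $\varepsilon\in(0,1]$ there are sets $S_0,S_1$ of AVFs, with $|S_0|=O(d/\varepsilon)$ and $|S_1|\le(2/\varepsilon)^{O(d/\varepsilon)}$, such that every minimizer of $L_{S_1}(\phi)$ subject to $H_\phi\subseteq\operatorname{span}S_0$ satisfies $L(\phi)\le(1+\varepsilon)L^*$.*

### 3.2 Relationship to Auxiliary Tasks

Agents usually minimize a sum of errors rather than a maximum. For a list $\mathbf V$ of value functions, the *auxiliary-task loss* is

$$L(\phi;\mathbf V)=\sum_{V\in\mathbf V}\ell(\phi;V).$$

Bellemare et al. (2019, Theorem 3) showed that principal components minimize this loss, but did not bound the resulting value of $L$. For a suitable short list, the two objectives are comparable everywhere.

**Theorem 3.** *For every MDP and every $m>d$ there is a list $\mathbf V$ of $m$ AVFs, with repetitions allowed, such that*

$$\frac1m\,L(\phi;\mathbf V)\le L(\phi)\le\frac{d+1}{m-d}\,L(\phi;\mathbf V)\qquad\text{for all }\phi.$$

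*Hence every minimizer of $L(\,\cdot\,;\mathbf V)$ satisfies $L(\phi)\le\frac{m(d+1)}{m-d}L^*$.*

With $m=2d+1$ the theorem reads $L(\phi)\le L(\phi;\mathbf V)\le(2d+1)L(\phi)$. The training loss on these tasks is thus an upper bound on the error for every policy. As $m$ grows, the ratio between the two bounds in the theorem tends to $d+1$. Section 4.1 shows that no distribution over value functions gives a smaller ratio in general.

### 3.3 Relationship to Subspace Approximation

In $\ell_p$ subspace approximation, one seeks a subspace of dimension at most $d$ minimizing the $\ell_p$ norm of its distances to a finite set $Z$. The RLP is an instance with $p=\infty$. Applying Theorem 2 to an optimal subspace controls each distance separately, which gives the following for all $p$.

**Corollary 2.** *For every $p\in[1,\infty]$ and $\varepsilon>0$, the span of at most $\lceil d/\varepsilon\rceil+d-1$ points of $Z$ contains a subspace of dimension at most $d$ whose cost is within a factor $1+\varepsilon$ of optimal.*

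Woodruff and Yasuda (2024) call such a set a *spanning coreset*. They measure cost by the $p$-th power of the norm, for fixed finite $p$. They prove that $\Omega(d/\varepsilon)$ points can be necessary, and conjecture that this is tight (their Question 1.11). Since $(1+\varepsilon/(2p))^p\le1+\varepsilon$ for $\varepsilon\le1$, Corollary 2 gives $O(pd/\varepsilon)$ points in their normalization and proves the conjecture.

## 4 Worst-Case Environments

Our upper bounds use nothing about the MDP beyond (1), so one might hope that the Bellman equation allows better ones. In this section we show that it does not, for any fixed $\gamma$ and with only two actions.

### 4.1 The Cube

The *cube MDP* has $q$ decision states and two absorbing states, so $n=q+2$. For a parameter $M\ge0$, the absorbing states have rewards $(1-\gamma)(M\pm1)/\gamma$. Each decision state has reward $-M$ and chooses which absorbing state to enter. Thus

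$$\mathcal V=\{w+s:\ s\in[-1,1]^q\},$$

where $s$ is supported on the decision states and the fixed vector $w\ne0$ on the absorbing states. Increasing $M$ makes $\|w\|$ arbitrarily large.

**Proposition 1.** *In the cube MDP, let $S\subset\mathcal V$ be finite and let $\varepsilon\in(0,1]$.*

1. *If $\|w\|^2\ge4q/\varepsilon$ and $L(\phi)\le(2-\varepsilon)L_S(\phi)$ for all $\phi$, then $|S|\ge e^{\varepsilon^2q/32}$. This holds even for $d=1$.*
2. *If $q=d$ and $L(\phi)\le C\,L_S(\phi)$ for all $\phi$, then $|S|\ge\frac12e^{(d+1)/(2C)}$.*
3. *If $q=d$, then for every distribution $\xi$ on $\mathcal V$ some $\phi$ has $L(\phi)>0$ and $L(\phi)\ge(d+1)\,\mathbb E_{V\sim\xi}\,\ell(\phi;V)$.*

In particular, no exact version of (1) can use $2^{o(n)}$ value functions.

### 4.2 The Chain

Our second environment is a chain with exactly $m+1$ AVFs. Further states, which offer no choice, determine the angles between them.

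**Proposition 2.** *For all $m\ge d$ and $C<\kappa^2$ there is an MDP with $L^*>0$ and the following property. If $W$ is spanned by the value functions of $m$ deterministic policies, then some AVF $V$ has $\operatorname{dist}(V,W)^2>CL^*$.*

The lower bound applies even when all of $W$ may be used. In the worst case, the $d$ features of Theorem 2 are therefore as good as the whole span of any $m$ AVFs.

## 5 Related Work

The RLP builds on the geometry of value functions described by Dadashi et al. (2019). Later work restricts attention to the policies met during learning (Dabney et al., 2021), or studies the subspaces that auxiliary tasks produce (Lyle et al., 2021; Le Lan et al., 2023). We know of no bound independent of $n$ on the number of AVFs needed in this literature.

The closest result to Theorem 2 is that of Neumayer and Ullrich (2026), which extends the case $m=d$ of Binev et al. (2011). They show that the span of $m$ points approximates a set to within $\kappa$ times the best maximum distance achievable in dimension $d$, and that $\kappa$ is sharp. Projecting an optimal subspace onto their span gives $d$ features with squared-error factor $\kappa^2+1$, which never falls below 2. Theorem 2 removes this loss, and contains their bound for finite subsets of $\mathbb R^n$. Proposition 2 adapts their extremal example; the new step is its realization by value functions.

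With the dimension held at $d$, small spanning sets go back to Har-Peled and Varadarajan (2002). Shyamalkumar and Varadarajan (2012) obtain $O(d^2\varepsilon^{-1}\log(d/\varepsilon))$ points for all $p$, also by comparing distances point by point with a reference subspace. Woodruff and Yasuda (2024) improve the dependence on $d$ for $p<4$. The order $d/\varepsilon$ was known for $p=2$ (Guruswami and Sinop, 2012), and the case $a_j=1$ of Lemma 1 parallels the optimal coresets for balls of Bădoiu and Clarkson (2008). Our proof uses the exchange method of optimal design (Fedorov, 1972; Madan et al., 2019). Its new ingredient is a potential that adds the residual sum of squares to a particular multiple of the log-determinant.

Theorem 1 extends to subspaces the $\sqrt2$ threshold known for farthest-point queries (Agarwal and Sharathkumar, 2015). Its pivots follow the greedy rule studied by Binev et al. (2011). For subspace queries, Esfandiari et al. (2024) obtain $L(\phi)\le L(\phi;\mathbf V)$ with $O(d\log^2(|K|\chi))$ points, where $\chi$ is a condition number. Their algorithm is efficient and works in a stream, and their lower bound uses random signs, as does Proposition 1. The spectral spanners of Indyk et al. (2020) have size and distortion linear in $d$ up to logarithmic factors. Theorem 3 has no logarithmic factors and attains the optimal limiting constant. Its potential comes from volume sampling and experimental design (Deshpande et al., 2006; Mariet and Sra, 2017). The extra coordinate in the proof of Corollary 1 is a device of Sohler and Woodruff (2018).

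## 6 Conclusion

We showed that the number of value functions needed for approximate minimax representation learning is governed by the number of features. Measuring all representations to within a factor $2+\varepsilon$ takes $2^{\Theta_\varepsilon(d)}$ AVFs in the worst case, while spanning a $(1+\varepsilon)$-optimal one takes $\Theta(d/\varepsilon)$.

These are existence results and do not give polynomial-time algorithms. Finding the AVF for a single direction is already NP-hard (Bellemare et al., 2019), and Theorem 1 and the near-optimality claim of Theorem 2 start from an optimal representation. It remains to identify environments in which suitable AVFs can be found efficiently, and to determine the best dependence on $\varepsilon$ in Theorem 1.

## A Proof of Theorem 1

We start with a standard covering argument.

**Lemma 2.** *Let $(z_V)_{V\in K}$ lie in a vector space of dimension at most $k$, and let $\eta\in(0,1]$. Then $K$ can be partitioned into at most $(3/\eta)^k$ cells such that, for $U,V$ in the same cell and every linear map $B$ into a Euclidean space,*

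$$\|B(z_U-z_V)\|\le2\eta\max_{V'\in K}\|Bz_{V'}\|.$$

*Proof.* The convex hull of the points $\pm z_V$ is the unit ball of a norm on their span. By comparing volumes, a maximal $\eta$-separated subset of this ball has at most $(1+2/\eta)^k$ points. Assign each $z_V$ to one of them within distance $\eta$. Each cell has diameter at most $2\eta$ in this norm. Finally, $\|Bz\|\le\max_{V'}\|Bz_{V'}\|$ on the unit ball, by convexity. ∎

**Construction.** Set

$$\eta=\varepsilon/90,\qquad D=\lceil(d+2)/\eta^2\rceil,\qquad R_*=\sqrt{L^*},\qquad h=\eta R_*/\sqrt D.$$

Embed $\mathbb R^n$ in $\mathbb R^{n+D}$, which changes no distance, and take all projections in the larger space. Let $\Pi_0$ project onto an optimal subspace, so that $\|(I-\Pi_0)V\|\le R_*$ on $K$.

We build a tree of cells, where each cell of depth $i$ carries an orthogonal projection $\Pi_i$. The cells of depth 0 come from Lemma 2 with $z_V=\Pi_0V$, and carry $\Pi_0$. For $1\le i\le D$, treat each cell of depth $i-1$ as follows.

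1. Choose a *pivot* $U_i$ in the cell maximizing $\|(I-\Pi_{i-1})U\|$, and call the maximum $\rho_i$.
2. Choose a unit vector $f_i\in\ker\Pi_{i-1}$ with $(I-\Pi_{i-1})U_i=\rho_if_i$. The added coordinates make this possible even if $\rho_i=0$.
3. Label each $V$ in the cell by an integer $k_i$ nearest to $f_i^\top V/h$. If $R_*=0$, then $f_i^\top V=0$ and we take $k_i=0$.
4. Let the children be the nonempty label classes. They carry $\Pi_i=\Pi_{i-1}+f_if_i^\top$.

Note that $\rho_i\le R_*$, and that $|f_i^\top(U-V)|\le h$ for $U,V$ in the same child. Let $S$ be the set of all pivots.

**Size.** Along the branch containing $V$, the vectors $f_1,\dots,f_D$ are orthonormal and lie in $\ker\Pi_0$. Hence

$$\sum_{i=1}^D(f_i^\top V)^2\le R_*^2. \tag{2}$$

An integer nearest to $x$ has absolute value at most $2|x|$. By (2) and Cauchy–Schwarz, $\sum_i|k_i|\le2D/\eta$. The number of such integer sequences is at most

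$$2^D\binom{\lfloor2D/\eta\rfloor+D}{D}\le\big(2e(1+2/\eta)\big)^D\le(17/\eta)^D.$$

A branch is determined by its cell of depth 0 and its labels, and has $D$ pivots. Therefore $|S|\le D(3/\eta)^d(17/\eta)^D\le(2/\varepsilon)^{cd/\varepsilon^2}$ for an absolute constant $c$.

**Accuracy.** Clearly $L_S\le L$. Fix $\phi$, and write $Q=Q_\phi$, $\Pi=I-Q$ and $R=\sqrt{L(\phi)}\ge R_*$. We may assume $R>0$. By (1), some $V\in K$ has $\|QV\|=R$. We follow its branch.

By Bessel's inequality, (2) and $\operatorname{tr}\Pi\le d$,

$$\sum_{i=1}^D\Big[(f_i^\top QV)^2+(f_i^\top V)^2+R^2\|\Pi f_i\|^2\Big]\le(d+2)R^2.$$

So there is an index $i$ with

$$|f_i^\top QV|\le\eta R,\qquad|f_i^\top V|\le\eta R,\qquad\|\Pi f_i\|\le\eta. \tag{3}$$

Put $u=\Pi_{i-1}V$ and $z=V-u$. The choice of pivot gives $\|z\|\le\rho_i\le R$. Since $f_i^\top z=f_i^\top V$, (3) yields

$$|f_i^\top Qu|=\big|f_i^\top QV-f_i^\top V+(\Pi f_i)^\top z\big|\le3\eta R.$$

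Also $R\le\|Qu\|+\rho_i$, so $\|Qu\|^2+\rho_i^2\ge R^2/2$. Consequently

$$\|Q(u+\rho_if_i)\|^2=\|Qu\|^2+2\rho_if_i^\top Qu+\rho_i^2\big(1-\|\Pi f_i\|^2\big)\ge\big(\tfrac12-7\eta\big)R^2. \tag{4}$$

It remains to compare $u+\rho_if_i$ with the pivot. We have

$$U_i-(u+\rho_if_i)=\Pi_0(U_i-V)+\sum_{l<i}f_lf_l^\top(U_i-V).$$

Here $U_i$ and $V$ share their cells up to depth $i-1$. Every $V'\in K$ has $\|Q\Pi_0V'\|\le R+R_*\le2R$, so Lemma 2 gives $\|Q\Pi_0(U_i-V)\|\le4\eta R$. The sum over $l$ has norm at most $h\sqrt D\le\eta R$. With (4), we obtain $\|QU_i\|\ge\big(\sqrt{1/2-7\eta}-5\eta\big)R>0$. Squaring,

$$L_S(\phi)\ge\big(\tfrac12-15\eta\big)R^2=\frac{3-\varepsilon}{6}R^2\ge\frac{L(\phi)}{2+\varepsilon}.\qquad∎$$

## B Proof of Lemma 1

Write $N=m+1$ and $\lambda=N/(N-k)$. For a list $J$ with $A_J$ invertible, $X_J$ minimizes $\sum_{i\in J}\|b_i-Xa_i\|^2$. Denote the minimum by $E(J)$, and define

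$$F(J)=E(J)+\lambda\log\det A_J.$$

Choose $J$ to **maximize** $F$ among lists of length $m$ with $A_J$ invertible. Such lists exist because $m\ge k$, and there are finitely many.

Fix an index $j$, and let $T$ be $J$ with $j$ appended. For each entry $i$ of $T$, let $T-i$ be the list with that entry deleted, and set $t_i=1-a_i^\top A_T^{-1}a_i$. The matrix determinant lemma gives $\det A_{T-i}=t_i\det A_T$. Thus $t_i\ge0$ and $t_j>0$. Taking a trace gives

$$\sum_{i\in T}t_i=N-k=N/\lambda. \tag{5}$$

Suppose $t_i>0$, and let $u_i=b_i-X_{T-i}a_i$. The definition of $X_T$ gives $X_TA_T=X_{T-i}A_T+u_ia_i^\top$. Hence

$$X_T-X_{T-i}=u_ia_i^\top A_T^{-1},\qquad b_i-X_Ta_i=t_iu_i.$$

The squared loss of $X_{T-i}$ on $T$ is $E(T-i)+\|u_i\|^2$. Expanding around the minimizer $X_T$, the same loss equals

$$E(T)+\operatorname{tr}\big[(X_T-X_{T-i})A_T(X_T-X_{T-i})^\top\big]=E(T)+(1-t_i)\|u_i\|^2.$$

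It follows that

$$g_i:=F(T)-F(T-i)=t_i\|u_i\|^2-\lambda\log t_i. \tag{6}$$

Since $T-j=J$ maximizes $F$, we have $g_j\le g_i$ whenever $t_i>0$. Multiply by $t_i$ and sum, with $0\log0=0$. By (5) and (6),

$$\frac N\lambda\,g_j\le\sum_{i:\,t_i>0}\|b_i-X_Ta_i\|^2-\lambda\sum_{i\in T}t_i\log t_i.$$

The first sum is at most $E(T)$, and comparison with $X=0$ gives $E(T)\le N$. By Jensen's inequality and (5), $\sum_it_i\log t_i\ge(N/\lambda)\log(1/\lambda)$. Therefore $g_j\le\lambda(1+\log\lambda)$. Substituting (6) and using $1+\log x\le x$,

$$t_j\|u_j\|^2\le\lambda\big(1+\log(\lambda t_j)\big)\le\lambda^2t_j.$$

Since $t_j>0$ and $u_j=b_j-X_Ja_j$, this is the claim. ∎

## C Proof of Theorem 2

Let the columns of $Y\in\mathbb R^{n\times k}$ be a basis of the span of $\{(I-Q_\phi)V:V\in Z\}$, so $k\le d$. If $k=0$, take $\psi=0$. Otherwise write

$$V=Ya_V+b_V,\qquad b_V=Q_\phi V.$$

The vectors $a_V$ span $\mathbb R^k$. For $\delta>0$ put $w_V=\|b_V\|+\delta$, and apply Lemma 1 to the pairs $(a_V/w_V,\,b_V/w_V)$. As $k\le d$, the resulting list $J$ satisfies

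$$\|V-(Y+X_J)a_V\|=\|b_V-X_Ja_V\|\le\kappa\big(\|Q_\phi V\|+\delta\big)\qquad\text{for all }V\in Z.$$

Moreover,

$$Y+X_J=\Big(\sum_{V\in J}w_V^{-2}\,Va_V^\top\Big)A_J^{-1}.$$

So the column space $H_\delta$ of $Y+X_J$ has dimension at most $d$ and lies in the span of the members of $J$.

There are finitely many lists, and the orthogonal projections of rank at most $d$ form a compact set. Along some sequence $\delta\to0$, therefore, $J$ is constant and the projections onto $H_\delta$ converge. Let $S$ be the set of members of $J$, and let $H_\psi$ be the range of the limit. Then $H_\psi\subseteq\operatorname{span}S$ and $\|Q_\psi V\|\le\kappa\|Q_\phi V\|$ on $Z$.

For the last assertion, take $Z=K$ and $\phi$ optimal, and use (1). ∎

## D Proof of Corollary 1

Take $m=\lceil8d/\varepsilon\rceil+d-1$, so that $\kappa\le1+\varepsilon/8$. Theorem 2 gives a set $S_0$ of at most $m$ AVFs, with span $W$, and a representation $\psi$ with $H_\psi\subseteq W$ and $L(\psi)\le\kappa^2L^*$.

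Let $\Pi_W$ project onto $W$, and put $z_V=(\Pi_WV,\ \|V-\Pi_WV\|)\in W\times\mathbb R$. Apply Lemma 2 with $\eta=\varepsilon/20$, and let $S_1$ contain one AVF from each cell. Then $|S_1|\le(60/\varepsilon)^{m+1}$.

If $H_\phi\subseteq W$, then $\|Q_\phi V\|=\|Bz_V\|$ for the linear map $B(x,t)=(Q_\phi x,t)$. Lemma 2 and (1) thus give $L_{S_1}(\phi)\ge(1-\varepsilon/10)^2L(\phi)$. A constrained minimizer $\phi$ also has $L_{S_1}(\phi)\le L(\psi)$. Hence

$$L(\phi)\le\Big(\frac{1+\varepsilon/8}{1-\varepsilon/10}\Big)^2L^*\le(1+\varepsilon/4)^2L^*\le(1+\varepsilon)L^*.\qquad∎$$

## E Proof of Theorem 3

The left inequality is immediate, and the claim about minimizers follows from the two inequalities. We prove the right one.

Let $k=\min(d+1,\dim\operatorname{span}K)$. The case $k=0$ is trivial. Write $\sigma_k$ for the $k$-th elementary symmetric polynomial. For a list $T$, let $G(T)$ be $\sigma_k$ of the eigenvalues of $\sum_{U\in T}UU^\top$. Equivalently, $G(T)$ is the sum of the Gram determinants of all sublists of length $k$. Choose $\mathbf V$ to maximize $G$ among lists of $m$ AVFs. Then $G(\mathbf V)>0$.

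Fix $V\in K$, and let $T$ be $\mathbf V$ with $V$ appended. A sublist of length $k$ survives exactly $m+1-k$ of the $m+1$ single deletions from $T$. Hence $(m+1-k)G(T)\le(m+1)G(\mathbf V)$, and

$$G(T)-G(\mathbf V)\le\frac{k}{m+1-k}\,G(\mathbf V)\le\frac{d+1}{m-d}\,G(\mathbf V). \tag{7}$$

Work in an orthonormal eigenbasis of $\Sigma=\sum_{U\in\mathbf V}UU^\top$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$. Note that $\lambda_k>0$. Let $v_i$ be the coordinates of $V$, and let $\lambda_{-i}$ be the sequence with $\lambda_i$ removed. Expanding the principal minors of $\Sigma+VV^\top$ gives $G(T)-G(\mathbf V)=\sum_iv_i^2\,\sigma_{k-1}(\lambda_{-i})$. So (7) becomes

$$\sum_i\frac{v_i^2}{\mu_i}\le\frac{d+1}{m-d},\qquad\text{where }\ \mu_i=\frac{\sigma_k(\lambda)}{\sigma_{k-1}(\lambda_{-i})}=\lambda_i+\frac{\sigma_k(\lambda_{-i})}{\sigma_{k-1}(\lambda_{-i})}>0.$$

Fix $\phi$ and write $Q=Q_\phi$. We may assume $QV\ne0$. With $y=QV/\|QV\|$, Cauchy–Schwarz gives

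$$\|QV\|^2=(y^\top V)^2\le\frac{d+1}{m-d}\sum_{i:\,v_i\ne0}\mu_iy_i^2.$$

By (1), it suffices to bound the last sum by $\operatorname{tr}(Q\Sigma)=L(\phi;\mathbf V)$. Since $y$ is a unit vector in the range of $Q$, we have $y_i^2\le Q_{ii}\le1$.

Suppose first that $k\le d$. Then $\Sigma$ has rank $k$ and range $\operatorname{span}K$. So $v_i=0$ for $i>k$, and $\mu_i=\lambda_i$ for $i\le k$. The sum is at most $\sum_i\lambda_iQ_{ii}$, as required.

Now let $k=d+1$, and put $\tau=\sum_{i>d}\lambda_i$. Every nonnegative sequence $\nu$ satisfies $\sigma_{d+1}(\nu)\le\sigma_d(\nu)\sum_{j>d}\nu_j$, because the largest index in a set of size $d+1$ exceeds $d$. Applying this to $\lambda_{-i}$ gives

$$\mu_i\le\tau+\lambda_i-\lambda_{d+1}\quad(i\le d),\qquad\mu_i\le\tau\quad(i>d).$$

Therefore $\sum_i\mu_iy_i^2\le\tau+\sum_{i\le d}Q_{ii}(\lambda_i-\lambda_{d+1})$, and

$$\operatorname{tr}(Q\Sigma)-\sum_i\mu_iy_i^2\ \ge\ \lambda_{d+1}\sum_{i\le d}Q_{ii}-\sum_{i>d}(1-Q_{ii})\lambda_i\ \ge\ \lambda_{d+1}\big(\operatorname{tr}Q-(n-d)\big)\ \ge\ 0.\qquad∎$$

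## F Proof of Proposition 1

Let $y$ be uniform on $\{-1,1\}^q$. We use Hoeffding's inequality: $\Pr(y^\top s\ge t)\le e^{-t^2/(2q)}$ for $s\in[-1,1]^q$ and $t>0$.

**Part 1.** Suppose $|S|<e^{\varepsilon^2q/32}$. By a union bound, some $y$ satisfies $-y^\top s<\varepsilon q/4$ for all $w+s\in S$. Let $H_\phi$ be the line spanned by $w+y$. For $w+s\in S$,

$$\ell(\phi;w+s)\le\|s-y\|^2<2q(1+\varepsilon/4).$$

On the other hand,

$$L(\phi)\ge\ell(\phi;w-y)=\|w\|^2+q-\frac{(\|w\|^2-q)^2}{\|w\|^2+q}=\frac{4q\|w\|^2}{\|w\|^2+q}\ge\frac{4q}{1+\varepsilon/4}.$$

Since $2(1+\varepsilon/4)^{-2}\ge2-\varepsilon$, we get $L(\phi)>(2-\varepsilon)L_S(\phi)$, a contradiction.

**Parts 2 and 3.** Let $q=d$. Let $\phi_y$ span the $d$-dimensional subspace $\{tw+s:\ t\in\mathbb R,\ s\in\mathbb R^d,\ t+y^\top s=0\}$. Its normal vector within $\mathbb Rw\oplus\mathbb R^d$ is $w/\|w\|^2+y$, of squared norm $\nu=\|w\|^{-2}+d$. Thus

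$$\ell(\phi_y;w+s)=\frac{(1+y^\top s)^2}{\nu},\qquad L(\phi_y)=\frac{(d+1)^2}{\nu}.$$

In part 2, every $y$ must satisfy $|1+y^\top s|\ge(d+1)/\sqrt C$ for some $w+s\in S$. For fixed $s$, the left side has the same distribution as $|y_0+y^\top s|$, where $y_0$ is a further independent sign. The event therefore has probability at most $2e^{-(d+1)/(2C)}$, and a union bound gives the claim.

For part 3, $\mathbb E_y(1+y^\top s)^2=1+\|s\|^2\le d+1$. Hence some $y$ has $\mathbb E_{V\sim\xi}\,\ell(\phi_y;V)\le(d+1)/\nu=L(\phi_y)/(d+1)$. ∎

## G Proof of Proposition 2

Let $N=m+1$, and index the coordinates of $\mathbb R^N$ by $0,\dots,m$. For linearly independent vectors $V_0,\dots,V_m$ with Gram matrix $G$, define

$$\alpha(G)=\min_j\frac1{(G^{-1})_{jj}},\qquad\beta(G)=\min_{\dim H\le d}\ \max_j\operatorname{dist}(V_j,H)^2.$$

Here $1/(G^{-1})_{jj}$ is the squared distance from $V_j$ to the span of the other vectors. Projecting $H$ onto the span of all the $V_j$ increases none of the distances, so $\beta$ depends only on $G$. Both functions are positive, since $N>d$. Taking $V_j=G^{1/2}e_j$ shows that they are continuous and homogeneous of degree one.

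It suffices to construct an MDP whose deterministic policies have exactly $N$ value functions, linearly independent and with $\alpha/\beta>C$. These are then the AVFs, $L^*=\beta$ by (1), and any $m$ of them omit one.

**A matrix with increasing rows.** By Horn (1954), a real symmetric matrix with prescribed spectrum and diagonal exists whenever the spectrum majorizes the diagonal. So there is a $d$-dimensional subspace $E\subset\mathbb R^N$ for which the projection $Q$ onto $E^\perp$ has constant diagonal $(N-d)/N=1/\kappa$.

Rotate $E$ slightly, so that it contains a vector with distinct entries while $\theta=\max_jQ_{jj}$ still satisfies $\theta^{-2}>C$. Permute the coordinates to make this vector strictly increasing. Strictly increasing vectors form an open set, so $E$ has a basis $u_1,\dots,u_d$ of them.

Let $B$ be the matrix whose rows are $Mu_1,\dots,Mu_d$ and the $2N$ vectors $(Mu_1\pm Qe_l)/\sqrt2$. For large $M$, every row is increasing. The columns of $B$ have Gram matrix

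$$G=M^2\Gamma+Q,\qquad\Gamma=Nu_1u_1^\top+\sum_{i=1}^du_iu_i^\top,$$

where $\Gamma$ has range $E$. The vectors $M\Gamma^{1/2}e_j+Qe_j$ have the same Gram matrix, and lie at squared distance $Q_{jj}$ from $E$. Hence $\beta(G)\le\theta$. Also $G^{-1}=M^{-2}\Gamma^++Q$, with $\Gamma^+$ the pseudoinverse, so $\alpha(G)\to1/\theta$ as $M\to\infty$. Fix $M$ large enough that the rows are increasing and $\alpha(G)/\beta(G)>C$.

**The environment.** Take an absorbing state $z$ and chain states $x_0,\dots,x_m$. State $x_0$ has reward 1 and moves to $z$; the other chain states and $z$ have reward 0. At $x_i$ with $i\ge1$, the agent moves either to $x_{i-1}$ or to $z$.

Given a deterministic policy, let $j\in\{0,\dots,m\}$ be the largest index such that $x_1,\dots,x_j$ all move down the chain. The value at $x_i$ is $\gamma^i$ for $i\le j$, and 0 otherwise. Every $j$ occurs.

For each row $(b_0,\dots,b_m)$ of $B$, add $T$ identical states at which both actions have the same effect. Each has reward $\zeta b_0$. It moves to $x_i$ with probability $\zeta\gamma^{-i-1}(b_i-b_{i-1})$ for $1\le i\le m$, and to $z$ otherwise. Since the rows are increasing, these are valid probabilities for a small common $\zeta>0$ independent of $T$. Under a policy with index $j$, such a state has value

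$$\zeta b_0+\gamma\sum_{i=1}^j\zeta\gamma^{-i-1}(b_i-b_{i-1})\gamma^i=\zeta b_j.$$

The deterministic policies therefore have exactly $N$ value functions. Their Gram matrix is $T\zeta^2G+G_0$, where the positive semidefinite matrix $G_0$ comes from the chain and does not depend on $T$. The sum is positive definite, so the value functions are linearly independent. By continuity and homogeneity, their ratio $\alpha/\beta$ tends to $\alpha(G)/\beta(G)>C$ as $T\to\infty$. Any sufficiently large $T$ gives the required MDP. ∎
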